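# Exponential Lower Bounds for Learning Conjunctive Concepts from a Common Payoff in Few Rounds or under Slight Noise

Claude

*Autonomous unpublished manuscript*

**Abstract**—A team is considered that learns a conjunctive concept solely from one-bit payoffs, each telling whether its classification of an unseen random example agreed with the teacher. The team may use any classifiers and any learning rule. Two lower bounds are proved, both exponential and both at a fixed error level.

First, let the teacher be noise free and let the team adapt only $r$ times. For fixed $r$, there are problems with $N$ attributes on which the error stays at $1/2-o(1)$ unless $\exp(\Omega(N^{1/(9(2^r-1))}))$ payoffs are used. With one more round, the same problems need only polynomially many payoffs. A team with polynomially many payoffs needs $(1-o(1))\log_2\log_2 n$ rounds, where $n$ is the total number of attribute values.

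Second, let the team adapt without restriction. For every $C$ there is an $\varepsilon>0$ such that reaching error $\varepsilon$ takes $\exp(\Omega(n^{1/6}))$ payoffs, for a suitably biased teacher who departs from a conjunction with probability at most $n^{-C}$. The case of a noise-free teacher with unrestricted adaptation remains open.

## I. INTRODUCTION

Sastry, Rajaraman, and Ranjan [1] proposed learning a conjunctive concept by a game. A team of automata selects a concept, the concept is applied to a random example, and every automaton is told whether the result matched the teacher's classification. The updates use neither the example nor its label.

They described the modes of this game for a general distribution of examples, and showed that unbiased noise leaves the modes unchanged. Their evidence for efficiency came from simulations. This raises a question that does not depend on their particular update rule: can any team learn conjunctions efficiently from this payoff, whatever the distribution?

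The question later reappeared in other forms. The payoff is the feedback used in learning by distances [3], in correlational statistical queries [4], and in Valiant's model of evolution with Boolean loss [5], [6]. Feldman and Valiant asked whether conjunctions can be learned from it independently of the distribution [7].

Feldman [8] answered negatively for error levels $\varepsilon$ that tend to zero. His bound has the form $n^{\Omega(\log(1/\varepsilon))}$, so it is polynomial for every fixed $\varepsilon$. To our knowledge, no unconditional superpolynomial bound at a fixed error level has been published for noise-free conjunctions, even for teams that adapt only a few times.

This correspondence proves exponential bounds at a fixed error level in two settings.

1. *A noise-free teacher and few rounds.* For each fixed $r$, a team that adapts $r$ times needs exponentially many payoffs to do noticeably better than guessing (Theorem 1). With $r+1$ rounds the same problems are easy (Theorem 2). Thus every further round can save an exponential amount of work, and no polynomial amount of parallel hardware brings the number of rounds below about $\log\log n$.
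2. *Unrestricted rounds and slight noise.* A biased teacher whose error probability is below any prescribed inverse polynomial can force exponentially many payoffs, at a fixed error level depending on that polynomial (Theorem 3). This applies to every team, including that of [1].

We also determine the cost of a single round up to a logarithmic factor in the exponent (Theorem 4). We do not settle the case in which the teacher is noise free and the rounds are unrestricted.

## II. CONCEPT LEARNING FROM A COMMON PAYOFF

Let there be $N$ attributes with finite value sets $V_1,\dots,V_N$. Put $X=V_1\times\dots\times V_N$ and $n=\sum_i|V_i|$. A *classifier* is any function $h:X\to\{-1,1\}$.

*Definition 1:* A *conjunctive concept* is a classifier that equals $1$ exactly on a set $v_1\times\dots\times v_N$, where $v_i\subseteq V_i$. Values outside $v_i$ are *excluded*.

For a signed measure $\mu$ on a finite set, write $\|\mu\|=\sum_x|\mu(x)|$ and $\langle h,\mu\rangle=\sum_xh(x)\mu(x)$.

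### A. Problem Definition

A *problem* is a distribution of labelled examples $(x,y)\in X\times\{-1,1\}$. Put $\mu(x)=\Pr(x,1)-\Pr(x,-1)$. The probability that $h$ agrees with the teacher is

$$J(h)=\tfrac12\,(1+\langle h,\mu\rangle),\tag{1}$$

and the *error* of $h$ is $1-J(h)$.

Conversely, every signed measure with $\|\mu\|=1$ defines a problem: draw $x$ with probability $|\mu(x)|$ and label it by the sign of $\mu(x)$. A problem is *noise free* if its labels are given by a conjunctive concept.

*Definition 2:* In a *play*, the team names a classifier $h$, a fresh example $(x,y)$ is drawn, and the team is told only whether $h(x)=y$. An *$r$-round team* makes its plays in $r$ batches. The classifiers in a batch may depend on the payoffs of all earlier batches. After the last batch the team outputs a classifier.

The team may be randomized, and its memory, computation, and internal communication are unlimited. Its classifiers need not be conjunctive.

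The algorithm of [1] makes one play per round. Modules of automata that play in parallel [9] make many plays per round. So does an evolutionary algorithm that tests a generation of mutants on fresh examples.

*Remark 1:* Introduce a Boolean variable for each pair $(i,v)$, equal to $0$ if $x_i=v$ and to $1$ otherwise. A conjunctive concept then becomes a monotone conjunction on $n$ Boolean variables. All our lower bounds therefore hold for that class as well.

## III. TEAMS THAT ADAPT IN FEW ROUNDS

We first give two lemmas on what a payoff can reveal. We then construct the hard problems and analyze them.

### A. Hidden Partitions

Suppose each $V_i$ is divided into labelled classes of prescribed sizes, and let $\lambda_i(v)$ be the label of $v$. A signed measure $\nu$ on label vectors $\ell=(\ell_1,\dots,\ell_N)$ has a *lift* $\nu^\lambda$ on $X$. The lift spreads the mass $\nu(\ell)$ uniformly over $\prod_i\lambda_i^{-1}(\ell_i)$. Lifting preserves $\|\cdot\|$.

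*Definition 3:* A signed measure $\nu$ on label vectors is *$d$-null* if $\langle g,\nu\rangle=0$ for every function $g$ of at most $d$ coordinates.

*Lemma 1:* Let the partitions be uniformly random and independent, with every class of size at least $4$. If $\nu$ is $d$-null, then for every fixed $h:X\to[-1,1]$,

$$E\,|\langle h,\nu^\lambda\rangle|\le 2^{-d-1}\|\nu\|.$$

*Proof:* For each $V_i$, choose a basis of the real functions on $V_i$ that is orthonormal under the uniform distribution and contains the constant $1$. Expand $h$ in the product basis. Write $h=h'+h''$, where $h'$ collects the terms with at most $d$ nonconstant factors.

The average of such a term over $\prod_i\lambda_i^{-1}(\ell_i)$ depends on at most $d$ coordinates of $\ell$. Hence $\langle h',\nu^\lambda\rangle=0$ for every $\lambda$.

Now fix $\ell$. Let $K=|V_i|$ and $k=|\lambda_i^{-1}(\ell_i)|$. For a nonconstant basis function $\phi$, let $\bar\phi$ be its average over this random class. Then $E\bar\phi=0$.

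For a random pair $v\ne v'$, the mean of $\phi(v)\phi'(v')$ is $-1/(K-1)$ if $\phi=\phi'$, and $0$ otherwise. Thus $E[\bar\phi\bar\phi']=0$ for $\phi\ne\phi'$, while

$$E\bar\phi^2=\frac{K-k}{k(K-1)}\le\frac14 .$$

By independence, the averages of distinct terms of $h''$ are orthogonal random variables. The squared coefficients of $h$ sum to at most $1$, so the average of $h''$ has second moment at most $4^{-d-1}$. Apply the Cauchy–Schwarz inequality and sum over $\ell$ with weights $|\nu(\ell)|$. ∎

*Lemma 2:* Let the problem $\mu$ be random. Let $\mathcal F_0\subseteq\dots\subseteq\mathcal F_r$ be $\sigma$-fields of the randomness defining it, with $\mathcal F_0$ trivial. Suppose that for $1\le j\le r$ there is an $\mathcal F_j$-measurable signed measure $R_j$ with

$$E\big[\,|\langle h,\mu-R_j\rangle|\ \big|\ \mathcal F_{j-1}\big]\le\tau\quad\text{for every classifier }h.$$

Consider any $r$-round team with at most $Q$ plays. With probability at least $1-Q\tau/2$, its output equals a classifier $\hat h$ that is determined by $\mathcal F_r$ and by randomness independent of the problem.

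*Proof:* Generate each payoff by comparing a fresh uniform number in $[0,1]$ with (1). Run a second copy of the team with the same coins and the same uniform numbers. In round $j$ of this copy, replace $\mu$ by $R_j$ in (1) and clip the result to $[0,1]$. Let $\hat h$ be its output.

By induction, the classifiers of round $j$ of the second copy are determined by $\mathcal F_{j-1}$, the coins, and the uniform numbers of earlier rounds. For each of them, the two ways of generating the payoff therefore disagree with conditional probability at most $\tau/2$. If they never disagree, the two copies coincide. ∎

### B. The Hard Problems

Fix integers $r\ge1$ and $d\ge2$, and assume

$$N=d^{\,9(2^r-1)},\qquad N^4\le2^d.\tag{2}$$

It follows that $d\ge36r$ and $d\ge2^r$.

Every attribute has $M=2^{r+3}$ values. The labels, now called *levels*, are $0,1,\dots,r+1$. The fraction of values with level $k$ is

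$$\omega(k)=2^{-k-1}\quad(k\le r),\qquad\omega(r+1)=2^{-r-1}.$$

Thus every class has at least $4$ values. Let $\omega_j$ be $\omega$ conditioned on a level of at least $j$. The target concept excludes exactly the values of level $r+1$.

Write $\ell\wedge j$ for the coordinatewise minimum of $\ell$ and $j$, and define $\lambda\wedge j$ similarly. Our aim is that round $j$ reveal essentially nothing beyond $\lambda\wedge j$.

*Definition 4:* A signed measure $\nu$ on level vectors is *$j$-coarse* if $\nu(\ell)/\prod_i\omega(\ell_i)$ is a function of $\ell\wedge j$.

The lift of a $j$-coarse measure depends on $\lambda$ only through $\lambda\wedge j$. The $j$-coarse measures form a linear space, and each of them is also $(j+1)$-coarse.

Put $\theta_{r+1}=1$, and for $j=r,\dots,1$ put

$$b_j=d^9\theta_{j+1},\qquad\theta_j=b_j\theta_{j+1}.$$

Then $\theta_1=N$. Let $\Lambda_j=\{j-1,\dots,r+1\}^{\theta_j}$.

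For $1\le t\le b_j$, the following random operation sends a vector $\ell\in\Lambda_{j+1}$ to a vector in $\Lambda_j$. Divide the $\theta_j$ positions into $\theta_{j+1}$ fixed groups of size $b_j$. Independently in each group $g$:

1. Choose a *leader* uniformly and give it level $\ell_g$.
2. Choose $t-1$ other positions uniformly and give them independent levels drawn from $\omega_j$.
3. Give all remaining positions level $j-1$.

Let $T_j^t$ be the induced linear map on signed measures. It does not increase $\|\cdot\|$. Write $T_j=T_j^1$ and $T_{<j}=T_1\cdots T_{j-1}$, with $T_{<1}$ the identity.

Thus $T_{<j}$ places a vector of $\Lambda_j$ on $\theta_j$ random attributes, and gives the other attributes levels at most $j-2$ that depend only on the placement. In particular, it preserves $k$-coarseness for $k\ge j-1$.

Finally, let $U_j^t=T_j^t\,\omega_j^{\otimes\theta_{j+1}}$. Under this probability measure, a uniform $t$-subset of each group receives independent levels from $\omega_j$. It is $j$-coarse.

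The next lemma is the main step. It shows that subtracting a small nonnegative measure conceals one more level.

*Lemma 3:* Let $1\le j\le r$. Let $\rho$ be a $(j+1)$-coarse signed measure on $\Lambda_{j+1}$ with total mass $m$. Then

$$T_j\rho-C=(mU_j^1-G)+\nu+e\tag{3}$$

for some measures $G,C,\nu,e$ on $\Lambda_j$ with the following properties.

a) $G$ is a nonnegative combination of measures $U_j^t$ with $d^6\theta_{j+1}\le t\le b_j/4$, and
$$\frac{\|\rho\|}{2d(d+1)}\le\|G\|\le\frac{\|\rho\|}{d}.$$

b) $C$ is $(j+1)$-coarse, and $0\le C\le2G$.

c) $\nu$ is $d$-null, and $\|\nu\|\le3\|\rho\|$.

d) $\|e\|\le2^{-d}\|G\|$.

*Proof:* See the Appendix.

Start with the measure $\rho_{r+1}$ on $\Lambda_{r+1}=\{r,r+1\}$ that has mass $1/2$ at $r$ and $-1/2$ at $r+1$. For $j=r,\dots,1$, apply Lemma 3 to $\rho_{j+1}$. Call the resulting measures $G_j,C_j,\nu_j,e_j$, and let $\rho_j$ be the $j$-coarse measure in parentheses in (3).

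Since $\rho_{r+1}$ has total mass zero, $\rho_r=-G_r$. For $j<r$, the measure $\rho_j$ is nonpositive and $\|\rho_j\|=\|\rho_{j+1}\|+\|G_j\|$. Hence, for $j\le r$,

$$\frac1{2d(d+1)}\le\|\rho_j\|\le\frac{(1+1/d)^r}{d}\le\frac3d,\qquad\sum_{k=1}^r\|G_k\|\le\frac1d+\frac{3r}{d^2}\le\frac3{2d}.\tag{4}$$

Put

$$A=T_{<r+1}\rho_{r+1},\qquad K=\sum_{j=1}^rT_{<j}C_j .$$

Then $\|A\|=1$, $K\ge0$, and $\|K\|\le3/d$. The sign of $A$ agrees with the target concept.

Let $K'$ be the restriction of $K$ to the vectors that contain no level $r+1$. Each $U_j^t$ occurring in $G_j$ draws at least $d^6$ independent levels, and each of these equals $r+1$ with probability at least $2^{-r}\ge1/d$. Therefore $\|K'\|\le(3/d)\exp(-d^5)$. Define

$$\mu_0=A-K+K',\qquad Z=\|\mu_0\|\in[1,2],\qquad\mu_\lambda=\mu_0^\lambda/Z.$$

The measure $K-K'$ lives on negative examples only. Hence **$\mu_\lambda$ is a noise-free problem for every $\lambda$**.

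For $1\le j\le r+1$, put

$$P_j=T_{<j}\rho_j-\sum_{k<j}T_{<k}C_k .$$

This measure is $j$-coarse, because $C_k$ is $(k+1)$-coarse. We have $P_{r+1}=A-K$, and (3) gives $P_{k+1}-P_k=T_{<k}(\nu_k+e_k)$. Consequently

$$\mu_0=P_j+\sum_{k=j}^rT_{<k}\nu_k+\Delta_j,\qquad\|\Delta_j\|\le2^{-d},\tag{5}$$

where $\Delta_j=K'+\sum_{k\ge j}T_{<k}e_k$.

### C. Analysis of the Hard Problems

*Theorem 1:* Assume (2). For every $r$-round team with at most $2^{d/2}$ plays, there is a noise-free problem $\mu_\lambda$, with $N$ attributes of $2^{r+3}$ values each, on which its expected error is at least $1/2-2/d$.

*Proof:* Choose the partitions $\lambda$ uniformly and independently. Let $\mathcal F_j$ be generated by $\lambda\wedge j$, and put $R_j=P_j^\lambda/Z$. This measure is $\mathcal F_j$-measurable.

Fix a classifier $h$ and indices $j\le k\le r$. Condition on $\lambda\wedge(k-1)$, and fix a placement in $T_{<k}$. The attributes outside the placement take uniform values in classes that are now known, so we may average $h$ over them.

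For each of the remaining $\theta_k$ attributes, the set of values with level at least $k-1$ is known, and its division into levels is uniformly random. Lemma 1 therefore applies to $\nu_k$. Averaging over placements and using $\|\nu_k\|\le3$ gives

$$E\big[\,|\langle h,(T_{<k}\nu_k)^\lambda\rangle|\ \big|\ \mathcal F_{j-1}\big]\le3\cdot2^{-d-1}.$$

By (5), Lemma 2 holds with $\tau=3r2^{-d}$. Since $d\ge36r$, we have $Q\tau/2\le1/(2d)$.

It remains to bound the performance of $\hat h$. Under $A$, one attribute has level $r$ or $r+1$, with opposite signs in the two cases. All other attributes have level below $r$. Given $\lambda\wedge r$, the classes of levels $r$ and $r+1$ are exchangeable. Hence $E\langle\hat h,A^\lambda\rangle=0$, and

$$E\langle\hat h,\mu_\lambda\rangle\le\|K\|\le3/d.$$

By (1), the team's error averaged over $\lambda$ is at least $1/2-3/(2d)-1/(2d)$. Some $\lambda$ attains this bound. ∎

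*Corollary 1:* Consider teams that must work on all noise-free problems.

a) Fix $r$ and $\varepsilon<1/2$. An $r$-round team with expected error at most $\varepsilon$ needs $\exp(\Omega(N^{1/(9(2^r-1))}))$ plays, even when every attribute has only $2^{r+3}$ values.

b) Fix $a\ge1$ and $\varepsilon<1/2$. A team that learns monotone conjunctions on $n$ Boolean variables to expected error $\varepsilon$ with $n^a$ plays needs at least $\log_2\log_2n-\log_2\log_2\log_2n-O_a(1)$ rounds, for large $n$.

*Proof:* For a), take $d=\lfloor N^{1/(9(2^r-1))}\rfloor$ and pad with irrelevant attributes. For b), take

$$d=\lceil(2a+4)\log_2n\rceil,\qquad r=\Big\lfloor\log_2\frac{\log_2n}{10\log_2d}\Big\rfloor .$$

For large $n$ we then have $N\le n^{0.9}$, $NM\le n$, $N^4\le2^d$, and $n^a\le2^{d/2}$. Apply Theorem 1 and Remark 1. ∎

The obstacle in Theorem 1 is exactly the number of rounds.

*Theorem 2:* Assume (2). There is an $(r+1)$-round team with $O(N^6)$ plays that, on every problem $\mu_\lambda$, outputs the target concept with probability at least $1-1/N$.

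*Proof:* Suppose $\lambda\wedge(j-1)$ is known at the start of round $j$. This is trivially so for $j=1$. For every attribute $i$ and every value $v$ of level at least $j-1$, define

$$\varphi_{iv}(x)=\mathbf 1[x_i=v]\cdot\mathbf 1[\text{at most }\theta_j\text{ attributes of }x\text{ have level}\ge j-1].$$

By (1), $\langle\varphi_{iv},\mu_\lambda\rangle=J(2\varphi_{iv}-1)-J(-1)$. The team estimates each of these numbers to within $N^{-2}$. By Hoeffding's inequality, $O(N^4\log N)$ plays per estimate make all estimates in all rounds correct with probability at least $1-1/N$. There are at most $(r+1)NM\le N^{4/3}$ estimates.

We evaluate these numbers using (5).

- The terms $T_{<k}\nu_k$ with $k\ge j$ contribute zero. For a fixed placement, the second factor of $\varphi_{iv}$ is constant, and the first involves only one attribute.
- For $k<j$, the number of attributes of level at least $j-1$ under any $U_k^t$ in $G_k$ is binomial, with mean at least $d^5\theta_j$. By Chernoff's bound, it is at most $\theta_j$ with probability at most $\exp(-d)$.

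Hence $Z\langle\varphi_{iv},\mu_\lambda\rangle$ is within $2\cdot2^{-d}\le2N^{-4}$ of $\langle\varphi_{iv},(T_{<j}\rho_j)^\lambda\rangle$. The second factor of $\varphi_{iv}$ equals $1$ on the support of this last measure. Attribute $i$ belongs to the placement with probability $\theta_j/N$.

Let $j\le r$. Then $-\rho_j/\|\rho_j\|$ is a mixture of measures $U_j^t$ with $t\le b_j/4$. So, for some $s\le1/4$,

$$\langle\varphi_{iv},(T_{<j}\rho_j)^\lambda\rangle=-\frac{\theta_j2^j\|\rho_j\|}{NM}\times\begin{cases}1-s,&\lambda_i(v)=j-1,\\ s,&\lambda_i(v)\ge j.\end{cases}$$

By (4) and $M\le8d$, the two values differ by at least $1/(32d^3N)\ge100N^{-2}$. For $j=r+1$, the corresponding values are $1/(8N)$ at level $r$ and $-1/(8N)$ at level $r+1$.

In both cases, sorting the estimates for attribute $i$ separates the half of the values with level $j-1$ from the half with higher level. Thus $\lambda\wedge j$ is known after round $j$, and the target is known after round $r+1$. ∎

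*Remark 2:* Theorem 1 also holds for $2^{d/4}$ correlational statistical queries of tolerance $2^{-d/4}$, made in $r$ rounds. Answer a query $h$ in round $j$ by $\langle h,R_j\rangle$. By Markov's inequality, all answers are legal except with probability $2^{d/2}\tau\le1/(2d)$.

*Remark 3:* The hardness comes from the payoff. If each play also reveals the label, a noise-free problem needs only one round and polynomially many plays. It suffices to exclude the values that are rare among positive examples [2].

## IV. UNRESTRICTED TEAMS AND ONE-ROUND TEAMS

### A. A Slightly Biased Teacher

Unbiased noise only rescales $\mu$. We now show that a very small amount of biased noise defeats every team, however often it adapts.

*Theorem 3:* Let $u\ge2$ and $d\ge4$ be integers. Let there be $N=2ud^3$ attributes with $4d^3+4$ values each. For every team with at most $2^{d/2}$ plays, in any number of rounds, there is a problem such that

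a) some conjunctive concept has error at most $2d^{-u}$, and

b) the team's expected error is at least $e^{-2u}-2^{-d/2}$.

Here $n\le16ud^6$. Thus, for any $C$, we may fix $u>6C$ and let $d$ grow. The teacher then errs with probability at most $n^{-C}$, and reaching the fixed error $e^{-2u}/2$ takes $\exp(\Omega(n^{1/6}))$ plays.

*Proof:* In each attribute, give label $1$ to four random values and label $0$ to the others. The target excludes the values with label $1$.

Let $U$ be the product measure on $\{0,1\}^N$ whose lift is uniform on $X$. Let $U_k$ be its mass on the vectors with $k$ ones. Then $U_k=\binom Nk(2u/N)^kU_0$ and $U_0=(1+2u/N)^{-N}$. Therefore

$$e^{-2u}\le U_0\le e^{-u},\qquad U_k\ge2^k\binom uk U_0\quad(k\le u).\tag{6}$$

Put $L=2ud$ and

$$Y=\{0,1,\dots,u\}\cup\{Li^2:1\le i\le d\}\subseteq\{0,\dots,N\}.$$

For $y\in Y$, let $\psi(y)$ be proportional to $\prod_{y'\in Y\setminus\{y\}}(y-y')^{-1}$, normalized so that $\psi(0)=1$. These are the weights of a divided difference. Hence $\sum_y\psi(y)p(y)=0$ for every polynomial $p$ of degree at most $d$.

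For $k\le u$,

$$\psi(k)=(-1)^k\binom uk\prod_{i=1}^d\Big(1-\frac k{Li^2}\Big)^{-1},\qquad\text{so}\quad|\psi(k)|\le\frac43\binom uk.$$

For the other points, identity (8) of the Appendix gives

$$|\psi(Li^2)|=\frac{u!}{\prod_{k=1}^u(Li^2-k)}\prod_{\substack{k\le d\\k\ne i}}\frac{k^2}{|k^2-i^2|}\le2\Big(\frac{2u}{Li^2}\Big)^u .$$

These last terms sum to at most $3d^{-u}$.

Let $\nu$ spread the mass $3U_0\psi(y)$ uniformly over the vectors with $y$ ones. The average over such vectors of a function of $d$ coordinates is a polynomial in $y$ of degree at most $d$. Hence $\nu$ is $d$-null. Also,

$$\|\nu\|\le3e^{-u}\big(\tfrac43\,2^u+1\big)\le3.$$

Take the problem $(\nu-U)^\lambda/Z$, where $Z=\|\nu-U\|$. The measure $\nu-U$ has mass $2U_0$ at the zero vector. It is nonpositive on vectors with $1\le k\le u$ ones: for odd $k$ because $\psi(k)<0$, and for even $k$ by (6), since $2^k\ge4$.

Its total mass is $-1$, so $Z\ge1+4U_0$. Its positive mass away from the zero vector is at most $9U_0d^{-u}\le2d^{-u}$. This proves a).

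Apply Lemma 2 with one play per round, all $\mathcal F_j$ trivial, and $R_j=-U^\lambda/Z$. This measure does not depend on $\lambda$. By Lemma 1 we may take $\tau=3\cdot2^{-d-1}$, so $Q\tau/2\le2^{-d/2}$.

The classifier $\hat h$ is independent of $\lambda$, and $E\nu^\lambda=0$ because $\nu$ has total mass zero. Hence the expected error of $\hat h$ is at least

$$\frac12\Big(1-\frac1Z\Big)\ge\frac{2U_0}{1+4U_0}\ge U_0\ge e^{-2u}.$$

This proves b). ∎

### B. The Cost of a Single Round

For $r=1$ the correct exponent can be identified. We use a theorem of Nisan and Szegedy [15]. For every fixed $\delta\in(0,1/3]$, the least degree of a polynomial within $\delta$ of OR, or of AND, on $\{0,1\}^k$ is $\Theta(\sqrt k)$.

*Theorem 4:*

a) There is a $c>0$ with the following property. Let there be $N=2k$ attributes with eight values each, and let $d=\lfloor c\sqrt k\rfloor$. Every one-round team with at most $2^{d/2}$ plays has expected error at least $1/32-2^{-d/2}$ on some noise-free problem.

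b) There is a one-round team with $(n+1)^{O(\sqrt N)}$ plays whose expected error, on every problem, is within $0.01$ of that of the best conjunctive concept.

*Proof:* a) By [15] and linear programming duality, there is a $d$-null measure $\psi$ on $\{0,1\}^k$ with $\psi(0)=1$ and $\|\psi\|\le3$. Let $W$ equal $1/2$ at the zero vector and $|\psi|$ elsewhere. Let $I$ be the unit mass at the all-ones vector. Put

$$R=-W\otimes I-I\otimes W,\qquad\mu_1=R+\psi\otimes I,\qquad\mu_2=R+I\otimes\psi.$$

Divide each value set at random into two classes of size four, labelled $0$ and $1$. The signs of $\mu_s$ agree with the concept that excludes label $1$ in the $s$th half of the attributes. The two measures have the same norm $Z\in[1,8]$.

Choose $s$ uniformly. Apply Lemmas 1 and 2 with $\mathcal F_1$ generated by $\lambda$, with $R_1=R^\lambda/Z$, and with $\tau=3\cdot2^{-d-1}$. Then $\hat h$ is independent of $s$ given $\lambda$.

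Consider the label vector whose first half is all zeros and whose second half is all ones. It has mass $1/2$ under $\mu_1$ and mass $-1/2$ under $\mu_2$. So the errors of $\hat h$ on the two problems sum to at least $1/(2Z)\ge1/16$, and a) follows.

b) This is the usual polynomial method (cf. [19]). Take a multilinear polynomial of degree $D=O(\sqrt N)$ that is within $10^{-3}$ of AND. By Möbius inversion, its coefficients have size at most $2^{D+1}$. Substitute the indicators $\mathbf 1[x_i\in v_i]$.

Every conjunctive concept's indicator is then within $10^{-3}$ of a combination of at most $(n+1)^D$ indicators $\varphi$ of partial assignments, with coefficients of size at most $2^{D+1}$. Estimate every $\langle\varphi,\mu\rangle$, as in Theorem 2, to within $10^{-3}2^{-D-1}(n+1)^{-D}$, with total failure probability $10^{-3}$. This determines $J-J(-1)$ to within $2\cdot10^{-3}$ on all conjunctive concepts. Output the one with the best estimate. ∎

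## V. DISCUSSION

The results do not conflict with the description of the modes in [1]. That description says that an improving move exists. It does not say that the improvement is large enough to be detected from a feasible number of payoffs.

The closest earlier result is Feldman's [8]. It allows unrestricted adaptation and has a noise-free teacher, but its bound is polynomial at each fixed error. Theorem 1 restricts adaptation and obtains an exponential bound at error $1/2-o(1)$. Theorem 3 keeps unrestricted adaptation and obtains an exponential bound at a fixed error by admitting slight noise.

Gollakota, Karmalkar, and Klivans [11] proved an exponential lower bound for learning conjunctions from correlational queries with an arbitrary teacher. Arguments of that kind make the whole signed measure invisible to the queries. This is impossible once the teacher's error is much smaller than $1/n$, because a constant or a single attribute value then correlates with the label by $\Omega(1/n)$. Theorem 3 holds below that threshold.

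The recent algorithms with cost $\exp(\tilde O(n^{1/3}))$ [20], [21] have access to labelled examples or to general statistical queries. The recent lower bound [22] for evolution concerns monotone DNF expressions.

Daniely and Feldman [17] and Dagan and Feldman [18] proved lower bounds for statistical queries without interaction, for classes such as decision lists and linear separators. Conjunctions are easy in their setting (Remark 3). Kanade [10] showed that recombination can make the number of generations of evolution polylogarithmic in suitable models. Corollary 1 limits such parallel speedups when the loss is Boolean and the distribution is unrestricted.

Several ingredients are borrowed.

- Lemma 1 is a variant of the estimate behind Sherstov's pattern matrix method [12].
- Lemma 2 is the standard device of answering from a reference problem.
- Interpolation at the squares comes from dual polynomials for OR [13], [14].
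- Correcting the signs of a null measure by subtracting a nonnegative one is the idea of [8].

The new step is Lemma 3. Its correction is small and depends on only one further level of the hidden partition, so the step can be repeated.

## VI. CONCLUSION

We have shown that a one-bit common payoff can make conjunctive concepts exponentially hard to learn to a fixed error. This happens with a noise-free teacher when the team adapts a bounded number of times, and one further round can remove the entire cost. It also happens for unrestricted teams when a biased teacher errs with any inverse polynomial probability, at an error level depending on that polynomial.

Two questions remain. One is whether polynomially many plays can reach a fixed small error when the teacher is noise free and adaptation is unrestricted. The other is whether the bound of about $\log\log n$ rounds can be raised. Our construction stops there because each application of Lemma 3 squares the number of attributes.

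## APPENDIX

This appendix proves Lemma 3. We may assume $\rho\ne0$. The index $j$ is dropped from the notation as follows.

- $\theta=\theta_{j+1}$ and $b=b_j=d^9\theta$.
- $T^t=T_j^t$ and $U^t=U_j^t$.
- $\rho'=\rho-m\,\omega_j^{\otimes\theta}$, so that $\|\rho'\|\le2\|\rho\|$ and $T^1\rho=mU^1+T^1\rho'$.
- $D=d+1$ and $t_i=1+d^6\theta i^2$ for $1\le i\le D$.

Since $d\ge36$, we have $d^6\theta\le t_i\le b/4$.

*Part I: Extrapolation in $t$.* Let $g$ depend only on a set $S$ of at most $d$ positions. We claim that $\langle g,T^t\rho'\rangle$ is a polynomial in $t$ of degree at most $d$, for $1\le t\le b$.

Fix the input vector and the leaders. Suppose a group contains $s$ positions of $S$ other than its leader. The probability that step 2 chooses a specified $a$ of them, and none of the others, is

$$\frac{(t-1)_a\,(b-t)_{s-a}}{(b-1)_s},$$

where $(x)_a=x(x-1)\cdots(x-a+1)$. This is a polynomial in $t$ of degree $s$. The groups are independent, and the levels given to the chosen positions have a law that does not depend on $t$. The claim follows.

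Lagrange interpolation at $t_1,\dots,t_D$ now shows that

$$\nu=T^1\rho'-\sum_{i=1}^Dc_i\,T^{t_i}\rho',\qquad c_i=\prod_{\substack{k\le D\\k\ne i}}\frac{k^2}{k^2-i^2},\tag{7}$$

is $d$-null. We have $\sum_ic_i=1$. Moreover, for any $D\ge i\ge1$,

$$\prod_{\substack{k\le D\\k\ne i}}\frac{k^2}{|k^2-i^2|}=\frac{2\,(D!)^2}{(D-i)!\,(D+i)!}\le2.\tag{8}$$

Thus $1\le\sum_i|c_i|\le2(d+1)$.

*Part II: The leaders are concealed when $t$ is large.* Give a level the sign $-1$ if it equals $j$, and the sign $+1$ if it exceeds $j$. Under $\omega_j$ the two signs are equally likely.

Let $\bar\rho$ be the image of $\rho$ on sign vectors $z\in\{-1,1\}^\theta$. Since $\rho$ is $(j+1)$-coarse, its density with respect to $\omega_j^{\otimes\theta}$ is $2^\theta\bar\rho(z)$. Also $\|\bar\rho\|=\|\rho\|$.

Both $T^t\rho$ and $U^t$ are supported on vectors having exactly $t$ positions of level at least $j$ in each group. For such a vector, let $\eta_g$ be the mean of the $t$ signs in group $g$.

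Because $b\binom{b-1}{t-1}=t\binom bt$, the density of $T^t\rho$ with respect to $U^t$ is the average of $2^\theta\bar\rho$ over the $t^\theta$ possible choices of leaders. The fraction of the $t$ positions in group $g$ that have sign $z_g$ is $(1+z_g\eta_g)/2$. Therefore

$$T^t\rho'=\xi_tU^t,\qquad\xi_t=\sum_z\bar\rho(z)\Big[\prod_{g=1}^\theta(1+z_g\eta_g)-1\Big].\tag{9}$$

In particular, $\xi_t$ is a function of $\ell\wedge(j+1)$.

We use Bonami's inequality [16, ch. 9]. For a function $f$ of independent uniform signs and any $q\ge2$,

$$\|f\|_q^2\le\sum_S(q-1)^{|S|}\hat f(S)^2 .$$

Under $U^t$, the $\theta t$ signs are independent and uniform. The squared Fourier coefficients of degree $k\ge1$ of the bracket in (9) sum to $\binom\theta kt^{-k}$, and its mean is zero. Take $q=d$ and $t\ge d^6\theta$. The squared $L^d(U^t)$ norm of the bracket is then at most

$$(1+d/t)^\theta-1\le2d^{-5}.$$

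Put $\alpha=\|\rho\|/(2d(d+1))$. The triangle inequality and $d^3\ge32(d+1)^2$ give

$$\|\xi_{t_i}\|_d\le\sqrt2\,d^{-5/2}\|\rho\|\le\alpha/2.\tag{10}$$

Let $\zeta_i$ equal $\xi_{t_i}$ where $|\xi_{t_i}|\le\alpha$, and $0$ elsewhere. With norms taken under $U^{t_i}$,

$$\|\xi_{t_i}-\zeta_i\|_1\le\alpha^{1-d}\,\|\xi_{t_i}\|_d^d\le\alpha2^{-d}.\tag{11}$$

*Part III: The decomposition.* Define

$$G=\alpha\sum_i|c_i|\,U^{t_i},\qquad C=G+\sum_ic_i\zeta_iU^{t_i},\qquad e=\sum_ic_i(\xi_{t_i}-\zeta_i)U^{t_i}.$$

By (7) and (9),

$$T^1\rho=mU^1+\nu+\sum_ic_i\,\xi_{t_i}U^{t_i}.$$

Subtracting $C$ gives (3). It remains to check the four properties.

Property a) follows from $1\le\sum_i|c_i|\le2(d+1)$.

Property b) holds because $|\zeta_i|\le\alpha$, each $\zeta_i$ is a function of $\ell\wedge(j+1)$, and each $U^{t_i}$ is $j$-coarse.

For c), the measure $\nu$ is $d$-null by Part I. By (7), (9), and (10),

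$$\|\nu\|\le2\|\rho\|+\|G\|/2\le3\|\rho\|.$$

Property d) follows from (11). ∎

## REFERENCES

[1] P. S. Sastry, K. Rajaraman, and S. R. Ranjan, "Learning optimal conjunctive concepts through a team of stochastic automata," *IEEE Trans. Syst., Man, Cybern.*, vol. 23, no. 4, 1993.

[2] M. Kearns, "Efficient noise-tolerant learning from statistical queries," *J. ACM*, vol. 45, no. 6, pp. 983–1006, 1998.

[3] S. Ben-David, A. Itai, and E. Kushilevitz, "Learning by distances," *Inform. Comput.*, vol. 117, 1995.

[4] N. H. Bshouty and V. Feldman, "On using extended statistical queries to avoid membership queries," *J. Mach. Learn. Res.*, vol. 2, 2002.

[5] L. G. Valiant, "Evolvability," *J. ACM*, vol. 56, no. 1, 2009.

[6] V. Feldman, "Evolvability from learning algorithms," in *Proc. STOC*, 2008.

[7] V. Feldman and L. G. Valiant, "The learning power of evolution," in *Proc. COLT*, 2008.

[8] V. Feldman, "Distribution-independent evolvability of linear threshold functions," in *Proc. COLT*, 2011.

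[9] M. A. L. Thathachar and M. T. Arvind, "Parallel algorithms for modules of learning automata," *IEEE Trans. Syst., Man, Cybern. B*, vol. 28, no. 1, 1998.

[10] V. Kanade, "Evolution with recombination," in *Proc. FOCS*, 2011.

[11] A. Gollakota, S. Karmalkar, and A. Klivans, "The polynomial method is universal for distribution-free correlational SQ learning," arXiv:2010.11925, 2020.

[12] A. A. Sherstov, "The pattern matrix method," *SIAM J. Comput.*, vol. 40, no. 6, 2011.

[13] R. Špalek, "A dual polynomial for OR," arXiv:0803.4516, 2008.

[14] M. Bun and J. Thaler, "Dual lower bounds for approximate degree and Markov–Bernstein inequalities," *Inform. Comput.*, vol. 243, 2015.

[15] N. Nisan and M. Szegedy, "On the degree of Boolean functions as real polynomials," *Comput. Complexity*, vol. 4, 1994.

[16] R. O'Donnell, *Analysis of Boolean Functions*. Cambridge Univ. Press, 2014.

[17] A. Daniely and V. Feldman, "Locally private learning without interaction requires separation," in *Proc. NeurIPS*, 2019.

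[18] Y. Dagan and V. Feldman, "Interaction is necessary for distributed learning with privacy or communication constraints," in *Proc. STOC*, 2020.

[19] A. T. Kalai, A. R. Klivans, Y. Mansour, and R. A. Servedio, "Agnostically learning halfspaces," *SIAM J. Comput.*, vol. 37, no. 6, 2008.

[20] I. Diakonikolas, D. M. Kane, and L. Ren, "Faster algorithms for agnostically learning disjunctions and their implications," in *Proc. COLT*, 2025, pp. 1531–1558.

[21] X. Chen, S. Patel, and R. A. Servedio, "A mysterious connection between tolerant junta testing and agnostically learning conjunctions," in *Proc. STOC*, 2026, pp. 93–100.

[22] M.-H. Foroughmand-Araabi and S. Goliaei, "Non-evolvability of monotone DNF under the uniform distribution," arXiv:2611.39749, 2026.
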